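# Secure Sorting at Constant Overhead: Linear Communication without Computational Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Servers that aggregate secret-shared sparse vectors must bring equal indices together without learning which indices are equal. The Clover system of Xu, Zheng, and Hua does this with one full-length secret shuffle per client. The general tool for such tasks is secure sorting, where known unconditionally secure protocols pay a logarithmic overhead: they send $\Theta(N\log^2N)$ bits to sort $N$ keys of $\Theta(\log N)$ bits.

We remove this overhead. Any fixed number of servers with an honest majority can sort $N$ strings of $\ell$ bits with $O(N\ell)$ bits of total communication, within a constant factor of sending the input in the clear. The protocol takes polylogarithmically many rounds and is statistically secure with abort against malicious servers. It uses no computational assumption and no preprocessing.

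The same technique evaluates *any* function from $\ell$ bits to $b$ bits on $N\ge2^\ell$ secret inputs with $O(\ell+b)$ bits per evaluation, whatever its circuit size. It also gives linear communication for coordinate-wise medians and trimmed means of sparse updates. Our main tool is a routing procedure that groups equal keys while publicly revealing only a uniformly random route, at a cost of $O(1)$ bits per record per routing level.

## 1 Introduction

In federated learning with top-$k$ sparsification, each of $n$ clients reports $k$ coordinates of a $d$-dimensional update. Both the values and their indices are private. Xu, Zheng, and Hua [1] protect them using three servers and replicated secret sharing. Their system, Clover, encodes each sparse vector by a permutation and expands it with a secret-shared shuffle. Uploads stay short, but the servers exchange $\Theta(nd)$ field elements. The authors also leave open how to go beyond three servers.

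Behind this cost is a basic question: *how much communication does it take to rearrange secret data according to its own secret contents?* Applying a permutation that someone has supplied, as Clover's clients do, takes linear communication. Finding a permutation that depends on everyone's data is the problem of secure sorting. It underlies private joins, group-by queries, order statistics, heavy hitters, and batched memory access [2, 3, 4].

The two standard approaches have the same overhead. Shuffling and then running quicksort makes $\Theta(\log N)$ secure comparisons per key [5]. Radix sort handles a $\log N$-bit destination for every key bit [2, 6]. The authors of the ORQ system call the resulting $N\log^2N$ bound the "gold standard" of general secure sorting [7].

We show that constant overhead suffices. The construction uses the same primitives as Clover: linear operations, multiplications, openings, and secret shuffles.

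**Table 1.** Communication for sorting $N$ strings of $\ell$ bits on a fixed number of servers.

| Approach | Bits | For $\ell=\Theta(\log N)$ |
|---|---|---|
| Batcher's network [8] | $O(N\ell\log^2N)$ | $O(N\log^3N)$ |
| Circuits for short keys [9] | $O(N\ell^2)$ | $O(N\log^2N)$ |
| Shuffle, then quicksort [5] | $O(N(\ell+\log N)\log N)$ | $O(N\log^2N)$ |
| Radix sort [2, 6] | $O(N\ell\log N)$ | $O(N\log^2N)$ |
| **This work** | $O(N\ell)$ | $O(N\log N)$ |

Our starting point is that moving shares along a *public* route is free. A record can therefore afford $\log N$ routing decisions if each takes $O(1)$ bits to compute and is safe to reveal. Hash bits would be cheap decisions, but they reveal how often keys repeat. We make every split exactly balanced, and we secretly switch to random splits wherever a bucket becomes crowded. With constant probability, a key's copies reach their first crowded bucket only when they fill a constant fraction of it. Random pairing then merges many of them.

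Our contributions are as follows. They are stated formally in Theorem 8.

- **Optimal secure sorting.** We sort with $O(N\ell)$ bits, even when $\ell$ is much smaller than $\log N$.
- **Constant amortized rate for every function.** A large enough batch of evaluations of any function costs a constant times its input and output length.
- **Unconditional malicious security.** Both results hold for any fixed number of servers with an honest majority. All communication is counted, including that needed to agree on random permutations.
- **Rank-based sparse aggregation.** In Clover's setting, coordinate-wise medians and trimmed sums cost $O(nk)$ words with sparse output.

## 2 Related Work

Secure sorting protocols mostly follow the approaches in Table 1. Recent work improves their concrete or online cost [7, 10], and the helper-assisted protocol of Mağara, Ünal, and Akgün [11] again uses radix sort. Linear communication is known for the easier problem of merging two sorted lists [12]. Fully homomorphic encryption makes communication independent of circuit size, under computational assumptions [13]. We know of no earlier unconditionally secure sorting protocol with linear communication.

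For general functions, gate-by-gate protocols must communicate for every multiplication gate [14]. Batching can reduce the cost per gate [15]. Communication linear in the input length is possible given exponentially large correlated randomness [16], whose distribution is not counted. Applebaum and Arkis [17] obtain constant amortized rate for the different task of conditionally disclosing very long secrets. The closest approach to our second result is batched table lookup by sorting [4]. With radix sort, it costs $O(\ell^2+b)$ bits per evaluation.

For sparse aggregation, Tang, Zhu, and Tang [18] give an information-theoretic scheme whose offline phase shares full permutation matrices. Our shuffles use the subset-by-subset method of Laur, Willemson, and Zhang [19], whose three-server form appears in [1, 2]. See [20] for shuffles with many servers.

We borrow several further ideas. Opening values after a secret shuffle goes back at least to [5]. Bucket oblivious sort [21] routes records and dummies by independent random labels. Our labels must agree on equal keys, so overflow is unavoidable and has to be put to use. Grouping equal keys is known as semisorting [22]. Our reduction from sorting to grouping adapts the range reduction of Kirkpatrick and Reisch [23]. The integrity checks are distributed zero-knowledge proofs in the style of [24, 25], and the reuse of randomness follows Nisan and Zuckerman [26]. The new ingredients are the grouping procedure of Section 5 and the geometric bit cost of the reduction in Section 6.

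## 3 Background

### 3.1 Circuits and Sorting Networks

We write $[m]=\{0,\dots,m-1\}$ and take logarithms to base two. Addition and comparison have circuits of linear size and logarithmic depth.

A *scan* computes prefix sums, minima, or maxima within the contiguous segments of an array. The segment boundaries may be secret. On $m$ entries with $b$-bit results, a scan needs $O(mb)$ gates and polylogarithmic depth [27]. Batcher's network sorts with $O(m\log^2m)$ comparators in depth $O(\log^2m)$ [8].

**Lemma 1 (Columnsort [28]).** *Let $r$ be even, $s\mid r$, and $r\ge2(s-1)^2$. Then $rs$ items can be sorted in four stages, interleaved with fixed permutations. Each stage sorts at most $s$ disjoint sets of $r$ items in predetermined positions.*

### 3.2 Replicated Secret Sharing

Fix $p\ge3$ servers and let $t=\lfloor(p-1)/2\rfloor$. A sharing of $x$ is a decomposition $x=\sum_Ax_A$ over the $t$-element sets $A$ of servers. The *holders* of $x_A$ are the servers outside $A$. For $p=3$, this is the sharing scheme used by Clover. We work over $\mathbb F_2$ and its extensions.

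If at most $t$ servers are corrupted, every component has an honest holder. Any two components have a common holder, since $2t<p$.

### 3.3 Randomness Extractors

**Lemma 2 (Guruswami, Umans, and Vadhan [29]).** *For positive integers $a\ge2b$ and $\kappa$, there is a polynomial-time map*
$$\mathsf{Ext}:\{0,1\}^a\times\{0,1\}^{O(\log a+\kappa)}\to\{0,1\}^b$$
*such that $\mathsf{Ext}(X,Y)$ is $2^{-\kappa}$-close to uniform whenever $X$ has min-entropy at least $2b$ and $Y$ is uniform and independent of $X$.*

## 4 Problem Statement

### 4.1 System Model

Clients supply inputs, the $p$ servers compute, and a receiver obtains the output. One party may play several roles. Communication is synchronous, over private authenticated channels. There is no broadcast channel and no setup. We count all bits that the protocol prescribes. Hidden constants depend only on $p$.

### 4.2 Threat Model and Security Guarantees

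The adversary is static, malicious, rushing, and computationally unbounded. It controls at most $t$ servers, any set of clients, and possibly the receiver.

We use the standard notion of *security with abort*. In the ideal execution, a simulator chooses the corrupted clients' inputs, learns the output only if the receiver is corrupted, and may abort. The *error* of a protocol bounds the statistical distance between the real and ideal joint distributions of the adversary's view and the honest output. Our protocols never abort when everyone is honest.

### 4.3 Shuffle Programs

We first describe our algorithms as programs acting on secret bits. Section 7 compiles these programs into protocols. The operations are:

- Apply a public $\mathbb F_2$-affine map, at cost $0$. This includes copying and public rearrangement.
- Compute an AND, open a secret bit, or toss a public coin, at cost $1$.
- Create a secret uniform permutation $\pi$ of $[m]$, at cost $0$.
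- Apply $\pi$ or $\pi^{-1}$ to $m$ secret entries of $b$ bits, at cost $mb$.

A program runs in *steps*, each consisting of parallel operations. The number and sizes of the operations are fixed in advance. The affine maps may depend efficiently on the *transcript*, which consists of the bits opened and coins tossed so far.

A permutation is *live* from its creation to its last use. The *load* of a program is the maximum, over its steps, of the sum of $\log m!$ over the live permutations.

A program is *oblivious* if its transcript has the same distribution for every input. Oblivious subroutines that use fresh randomness compose: conditioned on the entire past, the next subroutine's transcript still has its fixed distribution.

## 5 Communication-Efficient Secure Grouping

### 5.1 Design Rationale

A *grouping* of $M$ keys is a permutation that makes equal keys contiguous. We want to compute its secret vector of destinations at cost $O(M(w+\log M))$ for $w$-bit keys. Array lengths in this section are powers of two.

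**Strawman approach.** One could shuffle the records, split them by a hash bit, and recurse. The sizes of the parts would reveal information about the keys. Inactive filler slots can equalize the sizes, but a frequent key eventually exceeds the capacity of its bucket.

**Our insight.** We *freeze* a bucket when more than half of its slots are active. From then on, it is split at random until only pairs remain. An observer cannot tell which buckets are frozen.

A record that never enters a frozen bucket ends up alone, which certifies that its key is unique. A repeated key is likely to fill a quarter of its first frozen bucket, so many of its copies end up paired with each other. Either way, the number of active records drops by a constant factor in expectation.

### 5.2 Detailed Construction

**Balanced labels.** The procedure $\mathsf{Balance}(c,h)$ takes secret vectors $c,h\in\{0,1\}^m$ with $\sum_i c_i\le m/2$. Slot $i$ is *constrained* if $c_i=1$. The output is a secret vector $y$, uniform among vectors of weight $m/2$ with $y_i=h_i$ at all constrained slots.

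To compute $y$, shuffle the pairs $(c_i,h_i)$ by a fresh permutation and put $q=m/2-\sum_ic_ih_i$. Label each constrained slot $h_i$. Label the first $q$ unconstrained slots $1$ and the rest $0$. Then undo the shuffle. This is possible because $0\le q\le m/2$ and at least $m/2$ slots are unconstrained.

To select the first $q$ unconstrained slots, count them up a binary tree. Then pass the quota $q$ down, giving each left child as much as it can take. A node of height $j$ needs $O(j+1)$ gates, so the cost is $O(\sum_j(j+1)m/2^j)=O(m)$.

**Moving records.** We use two further procedures.

$\mathsf{Halve}$ takes $m$ entries of $b$ bits with secret marks. It clears the marks if there are more than $m/2$. It then shuffles the entries and marks, opens $\mathsf{Balance}(\text{marks},\mathbf 1)$, and keeps the $m/2$ entries labeled $1$. These include all marked entries. By symmetry, the opened vector is uniform of weight $m/2$. The cost is $O(mb)$.

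$\mathsf{Permute}$ takes entries whose secret destinations form a permutation. It shuffles them, opens the destinations, and moves the entries publicly, as in [2]. The opened permutation is uniform. The cost is $O(m(b+\log m))$.

In both cases, new data can later be carried back to the original positions by reversing the public moves and the shuffle. This opens nothing.

**One pass.** A *slot* contains a secret activity bit, a key, and a weight. Algorithm 1 is the core of the construction.

> **Algorithm 1: $\mathsf{Pass}$ on $m\ge8$ slots.** Put $L=\log m-1$ and $m_j=m/2^j$.
>
> 1. Shuffle the slots by a fresh permutation. They form the only bucket at depth $0$.
> 2. Toss public vectors $a_0,\dots,a_{L-1}\in\mathbb F_2^w$.
> 3. For $j=0,\dots,L$, and for each bucket $B$ at depth $j$:
>    - Compute a secret bit saying whether $B$ is *frozen*. It is frozen if its parent is frozen or if more than $m_j/2$ of its $m_j$ slots are active.
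>    - If $j<L$, let $c_i=1$ exactly when slot $i$ is active and $B$ is not frozen. Let $h_i=\langle a_j,x_i\rangle$, where $x_i$ is the key in slot $i$. Open $\mathsf{Balance}(c,h)$. The slots labeled $0$ and those labeled $1$ form the two children of $B$.
> 4. Each bucket at depth $L$ has two slots. Apply the following rules by a circuit:
>    - If the bucket is not frozen, its active slot, if any, *retires* and becomes inactive.
>    - If both slots are active and have equal keys, they *merge*. The first receives the sum of the weights, and the second becomes inactive.

**Lemma 3 (Progress).** *$\mathsf{Pass}$ is oblivious. With $b$-bit weights, it costs $O(m(w+b+\log m))$. A slot retires only if no other active slot has its key. If $\nu\le m/8$ slots are initially active, the expected number active afterwards is at most $23\nu/24$.*

**Grouping one block.** The procedure $\mathsf{Group}$ starts with $8M$ slots. The $M$ inputs are active and have weight $1$. For $m=8M,4M,\dots,8$, it runs one *phase*:

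1. Run $\mathsf{Pass}$ sixty times.
2. Record a secret failure if more than $m/16$ slots remain active.
3. Run $\mathsf{Halve}$, marking the active slots.

Execution continues after a failure. If no failure occurs, no slot is active at the end.

Destinations are assigned as intervals. In each pass, a scan and a running secret counter give every retiring slot the next unused interval of length equal to its weight. At the end, the intervals are carried backwards through all passes. At a merge, the interval is divided between the two slots according to their previous weights. Each input finally receives an interval of length one, which is its destination.

**Lemma 4 (One block).** *For $M\ge2$, $\mathsf{Group}$ is oblivious, has cost $O(M(w+\log M))$, and has load $O(M\log M)$. It records a failure with probability at most $1/4$. Otherwise it outputs a grouping.*

**Grouping many blocks.** Failures cannot be revealed, since their probability depends on the keys. We repair them obliviously across a batch of $T$ blocks.

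The procedure $\mathsf{BatchGroup}$ pads $T$ to a power of two and lets $D$ be the least integer with $2^D\ge\log^2(2M)$. It runs $D$ stages. Each stage runs $\mathsf{Group}$ independently on the current blocks, marks those that failed, and applies $\mathsf{Halve}$ with whole blocks as entries. The blocks left at the end are grouped by Batcher's network. Answers are then carried back, and a block that failed at a stage takes its answer from the next one.

If more than half the blocks fail at some stage, the program raises a secret global *error flag*. Once the flag is raised, every call to $\mathsf{Permute}$ substitutes the identity for its destinations. Thus $\mathsf{Permute}$ always receives a permutation, and obliviousness holds even after an error.

**Lemma 5 (Many blocks).** *Let $T\ge2\log^2(2M)$. Then $\mathsf{BatchGroup}$ is oblivious, has cost $O(TM(w+\log M))$ and load $O(TM\log M+T\log T)$, and takes $\operatorname{polylog}(TMw)$ steps. It groups every block unless it raises the flag, which happens with probability at most*
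$$D\exp\left(-\frac{T}{8\log^2(2M)}\right).$$

A *class operation* gives each record the sum, minimum, or maximum of a field over the records in its block with the same key. To perform it, run $\mathsf{BatchGroup}$ and $\mathsf{Permute}$, scan in both directions, and undo the permutation. With $b$-bit fields, this costs $O(w+b+\log M)$ per record.

## 6 From Grouping to Sorting

**Overview.** The Kirkpatrick–Reisch reduction halves the key length while preserving the number of records. For the bit cost to halve too, positions and counters must shrink with the keys. We arrange this by cutting the array into smaller blocks as the recursion proceeds.

### 6.1 Ranking by Range Reduction

Let $u$ and $M\ge2$ be powers of two with $M\le2^{2u}$. A *$u$-instance* consists of blocks of $M$ records $(g,v)\in[M]\times\{0,1\}^u$, distinct within each block. Records in a block with the same $g$ form a *family*. The *rank* of a record is the number of records in its family with smaller $v$.

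> **Algorithm 2: $\mathsf{Rank}$ on a $u$-instance.** If $u\le4$, use a constant-size circuit per block. Otherwise:
>
> 1. Split $v$ into its high and low halves $(v^+,v^-)$. Records with the same $(g,v^+)$ form a *cluster*. Its *head* is the record with the least $v^-$. By class operations, give every record its cluster's size and the position $i$ of its head.
> 2. Give each head the new pair $((0,g),v^+)$. Give every other record the new pair $((1,i),v^-)$. Call the new pair $(g',v')$.
> 3. Group and permute by $g'$. By a scan, replace $g'$ with the starting position $a$ of its new family.
> 4. If $M\le2^u$, recurse on the pairs $(a,v')$. Otherwise, *cut* the blocks as described below and recurse. Let $r'$ be the returned rank.
> 5. Permute to destinations $a+r'$. By a scan, give each head the total size $o$ of the clusters whose heads precede it in its new family. Undo this permutation and that of Step 3, carrying $o$ and $r'$ back.
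> 6. Copy $o$ from each head to its cluster by a class operation. Output $o$ for a head and $o+1+r'$ for any other record.

**Cutting.** A new family has distinct $u/2$-bit values, so it has at most $2^{u/2}$ records. Put $\Delta=2^u-2^{u/2}$. For $0\le j<\lceil M/\Delta\rceil$, form a new block indexed by the positions $j\Delta+[2^u]$.

A family starting at $a\in j\Delta+[\Delta]$ lies entirely in this window. Its records enter the new block as $(a-j\Delta,v')$. Every other position $i$ of the window receives the filler $(i-j\Delta,0)$. A filler forms a family by itself, since a real family's label is a position occupied by that family. Each position lies in at most two windows, so forming the blocks and retrieving the ranks costs $O(u)$ per new record.

**Lemma 6 (Ranking).** *Consider a $u$-instance with $T\ge2\log^2(2M)$ blocks. $\mathsf{Rank}$ is oblivious, costs $O(TMu)$, and is correct unless the flag is raised. Each recursion level has at most $4TM$ records and makes $O(1)$ calls to $\mathsf{BatchGroup}$. Every such call has at least $T$ blocks, of size at most $M$.*

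### 6.2 Sorting Long Strings

Pad $N$ to a power of two with all-ones strings, to be dropped at the end. Suppose first that $N\le2^{2\ell}$.

Let $s$ be the largest power of two with $2s^3\le N$, and let $r=N/s$. Apply Lemma 1, adding a dummy column when necessary so that every stage has $s$ columns. In each stage, append to every string its position in its column. Treat each column as a block with one family, and let $u$ be the least power of two that is at least $\ell+\log N$. Then $u=O(\ell)$. Running $\mathsf{Rank}$ and $\mathsf{Permute}$ sorts the columns.

Columnsort is used only to provide the $\Omega(N^{1/3})$ blocks that make the error in Lemma 5 small.

### 6.3 Sorting Short Strings

Now suppose that $K=2^\ell<\sqrt N$. We cannot afford a $\log N$-bit position per string, so we sort by counting.

1. Divide the input into $N/K$ blocks of $K$ strings, each string with field $1$. Add to every block one probe for each $x\in[K]$, with key $x$ and field $0$. A class sum leaves the block's histogram at its probes.
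2. Add the histograms up a binary tree. At the root, compute $c_x$, the number of inputs smaller than $x$.
3. Pass these thresholds down the tree. A node responsible for output positions $a+[m]$ receives $c_x-a$ clipped to the interval $[0,m]$. From a threshold $c$, its children receive $\min(c,m/2)$ and $\max(c-m/2,0)$.
4. At each leaf, form one record for each $x$, with its threshold as key and $x$ as field. Add a probe with key $i$ and field $0$ for each $i\in[K]$. Take class maxima, and output the prefix maxima of the probes.

The output at global position $i$ is $\max\{x:c_x\le i\}$, which is entry $i$ of the sorted list.

To keep the load small, divide the blocks of each class operation into $\lceil\log N\rceil$ equal batches, padding if necessary. Finish one batch before starting the next.

## 7 Achieving Malicious Security without Setup

We now compile shuffle programs into protocols. Let $\mathbb F=\mathbb F_{2^\kappa}$. A server that sees a mismatch, a missing message, or a failed check notifies everyone and halts. So does a server that receives such a notice. A round for notices follows every exchange.

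### 7.1 Basic Operations

**Sharing and opening.** To share a value, a party sends uniformly random components with the right sum to their holders. The holders of each component compare their copies. To open a value, all holders send their components to all servers, who compare the copies. Output is delivered to the receiver in the same way.

For a public coin, every server shares a random value and the sum is opened. Affine maps are local.

**Products and permutations.** A secret permutation is a composition of permutations $\pi_A$, each known to the holders of $A$. These are applied one at a time. We use the identities
$$x\odot y=\sum_{A,A'}x_A\odot y_{A'},\qquad \pi_A(x)=\sum_{A'}\pi_A(x_{A'}),$$
where $\odot$ is the coordinate-wise product. For each term, a *dealer* outside $A\cup A'$ computes it, shares it, and proves it correct. Inverses are handled in the same way, in reverse order. Operations of the same type within a step are concatenated, so a step needs $O(1)$ proofs.

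### 7.2 Verifying a Dealer

Suppose the dealer has shared $z\in\mathbb F_2^q$. The servers toss $\theta\in\mathbb F$ and locally form a sharing of $c=\sum_i\theta^iz_i$. If $z$ is correct, then $c=\langle\alpha,\beta\rangle$, where
$$(\alpha_i,\beta_i)=(\theta^ix_{A,i},\ y_{A',i})\quad\text{or}\quad(\alpha_i,\beta_i)=(\theta^{\pi_A(i)},\ x_{A',i}),$$
for a product or a permutation respectively. Here $\pi_A$ is viewed as a permutation of bit positions. The holders of $A$ know $\alpha$, and the holders of $A'$ know $\beta$. Pad both vectors with zeros to a power-of-two length.

While this length exceeds one, split the vectors into halves $(\alpha^0,\alpha^1)$ and $(\beta^0,\beta^1)$. The dealer shares $g_0=\langle\alpha^0,\beta^1\rangle$ and $g_2=\langle\alpha^1,\beta^0\rangle$. The servers toss $e\in\mathbb F$ and set
$$\alpha\leftarrow\alpha^0+e\alpha^1,\qquad\beta\leftarrow e\beta^0+\beta^1,\qquad c\leftarrow g_0+ec+e^2g_2.$$

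When $\alpha$ and $\beta$ are scalars, regard them as sharings supported on components $A$ and $A'$. The dealer shares uniform $\rho,\rho'\in\mathbb F$, together with $g_1=\alpha\rho'+\beta\rho$ and $g_2=\rho\rho'$. The servers toss $e$, replace it by $1$ if it is zero, and open
$$U=\alpha+e\rho,\qquad V=\beta+e\rho',\qquad G=c+eg_1+e^2g_2.$$
They accept if $UV=G$. The value $z$ is not used until it has been accepted.

### 7.3 Generating the Permutations

Sending all the $\pi_A$ explicitly would restore the logarithmic overhead, because $\mathsf{Balance}$ has cost $O(m)$ but uses $\Theta(m\log m)$ random bits. However, its permutations are discarded at once, so their randomness can be reused.

Let the integer $H$ bound the load. At the start, one holder of each $A$ sends a long uniform string $X_A$ to the other holders, who compare copies. In each step, it sends a fresh extractor seed $Y$ in the same way. The holders compute $H+\kappa$ bits $\mathsf{Ext}(X_A,Y)$. They reduce this integer modulo $\prod_i m_i!$, where the $m_i$ are the sizes of the permutations being created, and decode the residue as a tuple of permutations. Appendix C specifies the length of $X_A$.

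**Lemma 7 (Compilation).** *Suppose an oblivious program computes a function with error probability at most $\varepsilon$ on every input. Let it have cost $C$, load at most $H$, $R$ steps, and $I$ input and output bits. Put $Q=C+H+I+R$ and let $\kappa\ge\log Q$. The compiled protocol is secure with abort, with error $\varepsilon+O(RQ2^{-\kappa})$. It takes $O(R\log Q)$ rounds and communicates*
$$O(C+H+I+R\kappa\log Q)\ \text{bits}.$$

## 8 Theoretical Analysis of Communication and Security

Theorem 8 collects our results. Its proof is in Appendix B. We assume that all bit lengths are at most $2^N$.

**Theorem 8.** *Fix $p\ge3$. Each task below has a protocol that is secure with abort against any malicious minority of the servers, with error at most $2^{-N^{1/4}}$. The protocols use polynomial computation and polylogarithmically many rounds in the total input and output length.*

- ***Sorting.*** *Sorting $N$ strings of $\ell$ bits takes $O(N\ell)$ bits of communication. Stable sorting of $\ell$-bit records by a key field takes $O(N(\ell+\log N))$ bits.*
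- ***Arbitrary functions.*** *For any $f:\{0,1\}^\ell\to\{0,1\}^b$ and $N\ge2^\ell$, evaluating $f$ on $N$ inputs takes $O(N(\ell+b))$ bits. The truth table of $f$ may itself be a secret input.*
- ***Sparse aggregation.*** *Let $n$ clients each hold $k$ entries of a $d$-dimensional vector, with distinct indices and signed $b$-bit values. All other entries are zero. For $0\le\tau<n/2$, discard the $\tau$ smallest and $\tau$ largest of the $n$ values in each coordinate and add the rest. Computing this vector takes $O(N(b+\log(nd)))$ bits, where $N=nk$ for output as a padded sparse list and $N=nk+d$ for dense output.*

Statistical security $2^{-\lambda}$ is thus obtained once $N\ge\lambda^4$. The choice $\tau=\lfloor(n-1)/2\rfloor$ gives the median, up to a public factor. The underlying programs map secret arrays to secret arrays, so they can also serve as subroutines of larger oblivious programs.

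**Optimality.** The sorting bound is tight for total communication, even without privacy. If each string belongs to a different client, the output and the other inputs determine that client's string. Every client must therefore communicate $\Omega(\ell)$ bits. For $\ell\ge2\log N$, delivering the output alone requires $\Omega(N\ell)$ bits, since there are at least $(2^\ell/N)^N$ sorted lists.

## 9 Conclusion and Discussion

With an honest majority, hiding the data and its order increases the communication of sorting by only a constant factor. The same holds for large batches of evaluations of any function. Both results rest on grouping equal keys along a public route that is independent of the input.

The results are asymptotic. We have not implemented the protocols, and their constants are large and grow exponentially with the number of servers. We make no claim of a speedup at the parameters evaluated in [1]. Our work leaves open whether constant overhead is possible with perfect security, in constantly many rounds, or with polynomial dependence on the number of servers.

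## A Analysis of Grouping and Ranking

### A.1 Proof of Lemma 3

**Cost.** The initial shuffle and Step 4 cost $O(m(w+b))$. The coins cost $wL$. Hashing and moving slots to their buckets are public linear maps, hence free. At each depth, counting, balancing, and opening cost $O(m)$ in total. The precondition of $\mathsf{Balance}$ always holds, because a bucket that is more than half active has no constrained slots.

**Obliviousness.** Fix the input and the vectors $a_j$. Let $\Lambda:[m]\to\{0,1\}^L$ send each original slot to its final bucket. This map is two-to-one.

Each call to $\mathsf{Balance}$ chooses uniformly among the admissible labelings. That rule does not depend on the order of the slots, so $\Lambda$ is independent of the initial shuffle $\pi$. The opened labels are an encoding of $\Lambda\circ\pi^{-1}$. For every fixed $\Lambda$, this is a uniform two-to-one map.

**Retirement.** Fix a key $x$ with $\mu\ge1$ active slots. Let $B_j$ be the bucket reached by following its first $j$ hash bits. Let $N_j$ count the active slots whose key differs from $x$ but has the same first $j$ hash bits.

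By induction, if $B_0,\dots,B_{j-1}$ are not frozen, then the active slots in $B_j$ are exactly these $N_j$ slots and the $\mu$ copies of $x$. A retiring slot has no frozen bucket on its path, and its final bucket has only one active slot. Hence its key has $\mu=1$.

**Progress.** Two different keys agree on the next hash bit with probability $1/2$, independently of earlier bits. Thus $2^jN_j$ is a nonnegative martingale with initial value at most $m/8$. By the maximal inequality, the event
$$\mathcal E_x=\{N_j\le m_j/4\text{ for all }0\le j\le L\}$$
has probability at least $1/2$. Fix hash vectors for which it holds.

Suppose $\mu=1$. Since $1+\lfloor m_j/4\rfloor\le m_j/2$ for every power of two $m_j\ge2$, no $B_j$ is frozen. The slot retires.

Suppose $\mu\ge2$. Some $B_j$ is frozen, since otherwise the unfrozen bucket $B_L$ would contain at least two active slots. Take the first such $j$. All $\mu$ copies lie in $B_j$, and $\mu+N_j>m_j/2$. By $\mathcal E_x$, this gives $m_j\le4\mu-1$.

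All splits below $B_j$ are uniform, so its final buckets form a uniform perfect matching of its slots. The expected number of merges of $x$ is therefore
$$\binom\mu2\frac1{m_j-1}\ \ge\ \frac{\mu(\mu-1)}{2(4\mu-2)}\ \ge\ \frac\mu{12}.$$

In both cases, accounting for $\Pr[\mathcal E_x]\ge1/2$, at least $\mu/24$ slots with key $x$ become inactive in expectation. Summing over keys proves the lemma. ∎

### A.2 Proof of Lemma 4

All openings occur in $\mathsf{Pass}$ and $\mathsf{Halve}$, which are oblivious on every input. A phase on $m$ slots, including its part of the backward computation, costs $O(m(w+\log M))$. It retains $O(1)$ permutations of $[m]$ for that computation. The permutations inside $\mathsf{Balance}$ are live for only one depth at a time. Summing over the geometrically decreasing $m$ gives the cost and load.

For each key, until it retires, its inputs are partitioned among its active slots, and the weights are the sizes of the parts. If there is no failure, $\mathsf{Halve}$ drops no active slot and every key eventually retires. By Lemma 3, it retires in a single slot representing all its inputs. Those inputs receive the positions of one interval, and the intervals partition $[M]$. The output is therefore a grouping.

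Let $\nu_i$ be the number of active slots after the passes of phase $i\ge1$, or zero if an earlier phase failed. A phase with no earlier failure begins with at most $m/8$ active slots. Passes never increase this number. Since $(23/24)^{60}<1/10$, Lemma 3 gives $\mathbb E\nu_i\le M/10^i$.

Phase $i$ is the first to fail exactly when $\nu_i>M/2^i$. Markov's inequality bounds the failure probability by $\sum_{i\ge1}5^{-i}=1/4$. ∎

### A.3 Proof of Lemma 5

Obliviousness follows by composition. The number of blocks halves at each stage, so the stages cost $O(TM(w+\log M))$ in total.

At the end, $O(T/\log^2(2M))$ blocks remain. For each, Batcher's network sorts the keys with their old positions attached, and then sorts the new positions back into the old order. This costs $O(M(w+\log M)\log^2M)$ per block, within the claimed total.

Permutations within blocks contribute $O(TM\log M)$ to the load. Permutations of whole blocks and of their marks contribute $O(T\log T)$. The numbers of stages, phases, and depths are at most logarithmic, and every circuit has polylogarithmic depth.

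If no stage has a majority of failures, every failed block reaches the next stage. Backward induction then shows that all answers are correct.

Each stage has some number $T'\ge T/\log^2(2M)$ of blocks. Conditioned on their contents, they fail independently, each with probability at most $1/4$. By Hoeffding's inequality, more than half fail with probability at most $e^{-T'/8}$. A union bound over the $D$ stages finishes the proof. ∎

### A.4 Proof of Lemma 6

**Correctness.** Heads in one family have distinct high halves. Other records in one cluster have distinct low halves. The new pairs are thus distinct, and Step 4 produces a valid $u/2$-instance. Cutting places each new family, intact, in exactly one new block.

By induction the ranks $r'$ are correct. The destinations $a+r'$ then form a permutation that sorts each new family. Consequently $o$ counts the records of the original family with smaller high half. Within its cluster, a head has no smaller record, while any other record has $1+r'$. This is the output rule. Obliviousness follows by composition.

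**Cost.** A cut occurs only for $u\ge8$. It multiplies the number of records by
$$\frac{2^u\lceil M/\Delta\rceil}{M}\le\frac1{1-2^{-u/2}}+\frac{2^u}{M},$$
where $M$ and $u$ are the current parameters.

At the first cut, $M\ge2^{u+1}$, so this is at most $16/15+1/2<2$. At every later cut, $M=2^{2u}$, so it is at most $1+3\cdot2^{-u/2}$. The product of these later factors over $u=8,16,32,\dots$ is less than $2$. The number of records therefore never exceeds four times its initial value.

At a level with parameter $u$, all keys, positions, and counters have $O(u)$ bits. Cutting only increases the number of blocks and decreases their size, so Lemma 5 applies throughout. The level costs $O(u)$ per record. Since $u$ halves at each level, the total cost is $O(TMu)$ in the initial parameters. ∎

## B Proof of Theorem 8

For $N$ below an absolute constant, direct circuits meet the cost bounds with no error. Assume that $N$ is larger. We bound the cost, load, and error of each program, and then compile it.

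### B.1 Sorting

**Long strings.** By Lemma 6, each of the four stages costs $O(N\ell)$.

A recursion level with parameter $u$ and $T$ blocks contributes $O(Nu+T\log T)$ to the load. Until the first cut, $T=s$ and $T\log T=O(N)$. After it, $T=O(N/2^{2u})$. Summing over the levels gives load $O(N\ell+N\log N)=O(N\ell)$.

There are $O(\log\ell)=O(N)$ calls to $\mathsf{BatchGroup}$. Each has $\Omega(N^{1/3})$ blocks of size at most $N$. By Lemma 5, the total error is
$$\exp\bigl(-\Omega(N^{1/3}/\log^2N)\bigr).\tag{1}$$

**Short strings.** The class operations use blocks of size $2K$, with keys and fields of $O(\ell)$ bits. They cost $O(N\ell)$. The two tree traversals cost
$$O\Bigl(\sum_{j\ge0}\frac{N}{K2^j}\cdot K(\ell+j+1)\Bigr)=O(N\ell).$$
The work at the root is $O(K\log N)=O(N)$.

Each batch has $T=\Theta(N/(K\log N))$ blocks, and only one batch is live at a time. The load is $O(TK\ell+T\log T)=O(N\ell)$. Since $T=\Omega(\sqrt N/\log N)$, the error is again bounded by (1).

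**Stable sorting.** Sort the strings (key, original position, payload).

### B.2 Arbitrary Functions

Represent the truth table by records with key $x$ and field $f(x)$. Represent each query by a record with its argument as key and field $0$.

If $N\le2^{2\ell}$, attach original positions and sort all records by key. Scans give every query the maximum field in its segment, which is its function value. Sort back by original position. Since $\log N=O(\ell)$, the cost and load are $O(N(\ell+b))$.

If $N>2^{2\ell}$, divide the queries into blocks of size $2^\ell$, padding the last one. Add a copy of the table to each block and take class maxima. Use $\lceil\log N\rceil$ successive batches, as in Section 6.3. The cost is $O(N(\ell+b))$, and the load and error are bounded as for short strings.

In both cases, a secret table adds $2^\ell b\le Nb$ input bits.

### B.3 Sparse Aggregation

Sort the $nk$ records by index and then by signed value. Scans give each record its zero-based rank $r$ within its coordinate and the number $c$ of records for that coordinate.

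Insert the $n-c$ implicit zeros conceptually before the listed nonnegative values. A record's rank among all $n$ values is then $r$ if its value is negative, and $r+n-c$ otherwise. Replace its value by zero unless this rank lies between $\tau$ and $n-\tau-1$. A segmented sum gives the result for each listed coordinate. Unlisted coordinates have result zero.

For sparse output, keep one record for every nonzero result, overwrite the others with a fixed blank, and sort again. For dense output, include one probe per coordinate in the first sort and exclude probes from the counts. Copy each result to its probe, and sort the probes to the front in index order. All records have $O(b+\log(nd))$ bits.

### B.4 Compilation

Let $B$ be the claimed communication bound for the task. Each program above is oblivious, with $C+H+I=O(B)$ and $R=\operatorname{polylog}B$. Its error is bounded as in (1), which is at most $\tfrac12 2^{-N^{1/4}}$ for large $N$.

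Apply Lemma 7 with $\kappa=\lceil N^{1/4}\rceil+O(\log B)$, large enough that compilation adds error at most $\tfrac12 2^{-N^{1/4}}$. Since $B\ge N$, we have $R\kappa\log Q=N^{1/4}\operatorname{polylog}B=O(B)$. All local computations take polynomial time. ∎

## C Security Analysis: Proof of Lemma 7

Servers have no inputs or outputs in their role as servers. We may therefore assume that the corrupted set $A^*$ has exactly $t$ members. All holders of $A^*$ are honest. Call every other component *visible*.

If honest holders disagree on a component, all honest servers halt before it is used. Otherwise, define its value to be their common copy. Every component has an honest holder, so an honest party that accepts an opening obtains the correct value.

**Communication.** Excluding the strings $X_A$, the program operations send $O(C+I)$ bits. The proofs and extractor seeds add $O(\kappa\log Q)$ bits and $O(\log Q)$ rounds per step.

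Let $\Sigma_j$ consist of all messages through step $j$, except those distributing the $X_A$, together with the live permutations $\pi_{A^*}$. Treat malformed messages as missing. Then $\Sigma_j$ has an encoding of some fixed length
$$S=O(C+H+I+R\kappa\log Q).$$
Take $|X_A|=S+2H+3\kappa$. This gives the stated communication and round bounds.

**Replacing the hidden permutations.** Fix the inputs, the adversary's coins, and the initial messages for all $A\ne A^*$. The string $X_{A^*}$ remains uniform.

Values of $\Sigma_j$ having probability below $2^{-S-\kappa}$ have total probability at most $2^{-\kappa}$. Conditioned on any other value, $X_{A^*}$ has min-entropy at least $2(H+\kappa)$. The next extractor seed is fresh, so Lemma 2 applies. Reduction modulo a number at most $2^H$ adds distance at most $2^{-\kappa}$. Thus, jointly with $\Sigma_j$, the next hidden permutations are $3\cdot2^{-\kappa}$-close to independent uniform ones.

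The state $\Sigma_{j+1}$ is determined by $\Sigma_j$, these permutations, and fresh coins. The final state determines the adversary's view and the honest output. By induction, replacing all $\pi_{A^*}$ by independent uniform permutations changes their joint distribution by at most $3R2^{-\kappa}$. From now on, make this replacement. Every composed permutation is then uniform and independent of the adversary's view when it is created.

**Soundness of the checks.** Suppose a dealer shares an incorrect $z\in\mathbb F_2^q$. The discrepancy $\delta=c-\langle\alpha,\beta\rangle$ is a nonzero polynomial in $\theta$ of degree less than $q$. It vanishes with probability at most $q2^{-\kappa}$.

In a folding round, the new discrepancy is a polynomial in $e$ of degree at most two, with linear coefficient $\delta$. If $\delta\ne0$, it vanishes with probability at most $2\cdot2^{-\kappa}$. In the last round, $G-UV$ has degree at most two and constant coefficient $\delta$. It vanishes with probability at most $3\cdot2^{-\kappa}$.

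Each challenge is uniform before the replacement of zero, because it contains an honest contribution that stays hidden until all contributions are fixed. Aborting cannot increase the probability of acceptance. There are $O(R)$ checks, each with $q\le Q$. An incorrect value is therefore accepted with probability $O(RQ2^{-\kappa})$.

Modify the experiment to stop if this happens. In the modified experiment, as long as execution continues, all program sharings have the values of a correct run of the program.

**Simulation.** Suppose first that the simulator is given the program's transcript, and the output if the receiver is corrupted. It maintains all visible components and all $\pi_A$ with $A\ne A^*$, and proceeds as follows.

1. When an honest party shares a value, its visible components are independent and uniform. The simulator samples them.
2. When a corrupted party shares a value, the simulator reads every component from the messages to honest holders. In particular, it extracts the corrupted clients' inputs.
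3. When a value is opened, its hidden component equals that value minus the visible components. The simulator therefore needs only the value. Program openings and coins come from the transcript, and check challenges are uniform.
4. In an honest dealer's check, $\rho$ and $\rho'$ are hidden and $e\ne0$. Hence $U$ and $V$ are uniform and independent of each other, the earlier view, and the program's state. Also $G=UV$. The simulator samples this triple.
5. A corrupted dealer belongs to $A^*$ but not to $A\cup A'$, so both $A$ and $A'$ are visible. The simulator knows $\alpha$, $\beta$, and everything the dealer shared. It computes $U,V,G$ exactly.

The simulator knows every copy and value that an honest party compares with an adversarial message. It therefore reproduces all aborts. This simulates the modified experiment exactly.

Finally, the program is oblivious, so the simulator can generate the transcript by running it on the all-zero input. Replacing the program's output by the true function value changes the joint distribution by at most $\varepsilon$. The total error is $\varepsilon+O(RQ2^{-\kappa})$. ∎
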